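# Polynomial Hardness of Network Design for Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the $k$-vertex connectivity problem when $k$ may grow with the number $n$ of vertices. The input is an undirected graph with edge costs and a set of vertex pairs, and the task is to buy a cheapest subgraph that joins every pair by $k$ internally vertex-disjoint paths. We show that for every $\epsilon>0$ the problem is NP-hard to approximate within $n^{1/6-\epsilon}$, and its single-source case within $n^{1/9-\epsilon}$. Assuming $\mathsf{NP}\ne\mathsf{ZPP}$, these factors improve to $n^{1/4-\epsilon}$ and $n^{1/5-\epsilon}$. The classical reductions from label cover give $2^{\log^{1-\epsilon}n}$ and assume that NP has no quasi-polynomial algorithms. Our reductions start from exact 3SAT and do not use the PCP theorem. We also show that the worst-case integrality gap of the set-pair relaxation is $\tilde\Theta(n)$, already for a single source. In all our lower bounds, $k$ is polynomial in $n$.

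**Keywords:** Hardness of Approximation, Network Design, Vertex Connectivity, Integrality Gap.

## 1. INTRODUCTION

In survivable network design, one buys edges of a graph so that prescribed pairs of vertices are joined by prescribed numbers of disjoint paths. For edge-disjoint paths, Jain [13] gave a 2-approximation regardless of the requirements. For vertex-disjoint paths, the approximability depends on the largest requirement $k$. We consider the case in which every nonzero requirement equals $k$, called *$k$-vertex connectivity*. Its *single-source* version asks to connect one source to every vertex of a terminal set $T$.

Chakraborty, Chuzhoy and Khanna [6] gave a $k^{O(k^2)}\log^4 n$-approximation for the single-source version. Later, Nutov [21] obtained $O(k\log k)$ for this version, and Chuzhoy and Khanna [8] obtained $O(k^3\log n)$ for arbitrary pairs. When $k$ is close to $n$, these ratios are no better than the elementary ones: $|T|$ by connecting each terminal separately, and $O(n)$ by independent rounding.

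On the negative side, Kortsarz, Krauthgamer and Lee [14] proved $2^{\log^{1-\epsilon}n}$-hardness unless NP has quasi-polynomial algorithms. Cheriyan, Laekhanukit, Naves and Vetta [7] extended this to a single source, and the same bound appears in recent work on connectivity augmentation [18].

In terms of $k$, it was shown in [6] that the general problem is $k^{\Omega(1)}$-hard and that the set-pair relaxation has integrality gap $\tilde\Omega(k^{1/3})$. After improvements in [15, 19], Minzer and Zheng [20] reached $k^{1/3-\epsilon}$ for arbitrary pairs and $k^{1/5-\epsilon}$ for a single source. These bounds are for large constant $k$ and use randomized reductions. Liao et al. [17] proved hardness nearly linear in $|T|$.

All of these hardness results go through label cover, and none gives a factor polynomial in $n$. For example, the reduction of [6] has size $n^{O(\log k)}$, so for growing $k$ it needs a stronger assumption than $\mathsf P\neq\mathsf{NP}$. A polynomial factor would follow from the two-query form of the sliding scale conjecture [4], which is open.

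### Results.

Our main result gives polynomial hardness without that conjecture, and with explicit exponents.

**Theorem 1** *Let $\epsilon>0$. When $k$ is part of the input, $k$-vertex connectivity has no polynomial-time $n^{1/6-\epsilon}$-approximation unless $\mathsf P=\mathsf{NP}$, and no polynomial-time $n^{1/4-\epsilon}$-approximation unless $\mathsf{NP}=\mathsf{ZPP}$.*

A single source already suffices for polynomial hardness.

**Theorem 2** *Let $\epsilon>0$. When $k$ is part of the input, single-source $k$-vertex connectivity has no polynomial-time $n^{1/9-\epsilon}$-approximation unless $\mathsf P=\mathsf{NP}$, and no polynomial-time $n^{1/5-\epsilon}$-approximation unless $\mathsf{NP}=\mathsf{ZPP}$.*

Both theorems hold even if all costs are 0 or 1 and the zero-cost edges already give $k-1$ paths for every pair. Our instances have $n^{\Omega(1)}\le k\le n$. The theorems therefore give $k^{\Omega(1)}$-hardness under $\mathsf P\ne\mathsf{NP}$ for polynomially large $k$. They say nothing about constant $k$.

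We do not determine the best possible exponent for approximation algorithms. For the set-pair relaxation we do.

**Theorem 3** *The set-pair relaxation for $k$-vertex connectivity has integrality gap $O(n)$. There are arbitrarily large single-source instances, with $k=\Theta(n)$, on which the gap is $\Omega(n/\log^2 n)$.*

### Techniques.

A demand pair with a large requirement can simulate a nondeterministic machine with a small memory. Of its $k$ paths, $k-1$ are forced and serve only to block vertices. The last path traces a computation, and each costly edge on it is a lookup in a table chosen by the solution.

Our machine guesses a 3SAT witness piece by piece. It remembers only two hash values of the current prefix: one under a seed $\alpha$ held by the source, and one under a seed $\beta$ held by the sink. After each guess it looks up both values. A cheap solution can list only a few values for a typical seed. A prefix that is listed for a fraction $\mu$ of the seeds contributes about $\mu$ to the average list size, but is useful to only about a fraction $\mu^2$ of the pairs. Rarely listed prefixes can therefore be discarded. What remains is a short list of prefixes, common to all pairs, and the hash values are long enough to tell its members apart.

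The difficulty is that a path remembers nothing beyond its current vertex. An edge used to look up one hash value must also carry the other, and a solution could exploit this. We mask the other value with a random shift supplied by the opposite terminal, which makes the two lookups independent. Finally, we pack the tables of all seeds into one small vertex set, as induced matchings.

Several ingredients come from earlier work.

- Blocking vertices by forced paths is the padding method of [14, 6, 7]. Our simulation of directed arcs is close to that of Lando and Nutov [16].
- The induced matchings use the sphere construction in the tradition of Behrend [3] and Ruzsa and Szemerédi [22]; see also [2].
- Condon [9] derived inapproximability from space-bounded verifiers, and Umans [23] derived polynomial gaps for monotone problems from the recovery of short lists.
- Our analysis of the hash functions uses Johnson-type counting, as in list decoding [12], and a linear independence argument familiar from linear hashing [1].

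## 2. PRELIMINARIES

### Problem Statement and LP Relaxation.

An instance consists of an undirected $n$-vertex graph $G=(V,E)$, costs $c_e\ge0$, an integer $k$, and a set of demand pairs. A subgraph is feasible if it joins every demand pair by $k$ internally vertex-disjoint paths. An edge between the two vertices of a pair counts as one path. An infeasible instance has optimum $\infty$, and can be recognized in polynomial time.

A *set pair* $W=(W_L,W_R)$ consists of two disjoint vertex sets such that some demand pair has one vertex in each. Let $\delta(W)$ be the set of edges between them, and let $\Delta(W)=k-|V\setminus(W_L\cup W_R)|$. The set-pair relaxation [11, 10] is

$$\min\ \sum_e c_ex_e\quad\text{s.t.}\quad \sum_{e\in\delta(W)}x_e\ge\Delta(W)\ \ \text{for all } W,\qquad 0\le x_e\le1 .$$

By Menger's theorem, its integral solutions are exactly the feasible subgraphs.

### Switched Networks.

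We describe all our instances through an intermediate problem. A *switched network* consists of the following.

- A directed graph on a node set $N$, without loops or parallel arcs. It has a start node $a$ with no entering arcs and an end node $b$ with no leaving arcs. The other nodes are *inner*. Each arc is either *free* (cost 0) or a *unit arc* (cost 1).
- Two disjoint sets of inner nodes, the *left switches* and the *right switches*. No arc joins two switches.
- Nonempty sets $S$ and $T$. Each $s\in S$ *closes* some of the left switches, and each $t\in T$ closes some of the right switches.

A *scenario* is a pair $(s,t)\in S\times T$. A node is *open* in this scenario if neither $s$ nor $t$ closes it, and a directed path is open if all its nodes are. A set $F$ of unit arcs *serves* the scenario if some open $a$–$b$ path has all its unit arcs in $F$.

**Lemma 2.1** *From a switched network one can construct, in polynomial time, a $k$-vertex connectivity instance with demand pairs $S\times T$, costs in $\{0,1\}$, and*
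$$n=2|N|+|S|+|T|-2,\qquad k=|N|+|S|+|T|-2 .$$
*Its cost-1 edges correspond bijectively to the unit arcs. The zero-cost edges give $k-1$ paths for every pair. Together with a set $F$ of cost-1 edges, they give $k$ paths for $(s,t)$ if and only if $F$ serves $(s,t)$.*

**Proof.** Create a vertex $v^{\rm in}$ for every node $v\ne a$, a vertex $v^{\rm out}$ for every node $v\neq b$, and a vertex for every member of $Z=S\cup T$. Each arc $(u,v)$ becomes an edge $u^{\rm out}v^{\rm in}$ of the same cost. Add the following zero-cost edges:

- a clique on $Z$, and the edge $v^{\rm in}v^{\rm out}$ for every inner node $v$;
- for $s\in S$ and $v\ne b$, the edge $sv^{\rm in}$ if $s$ closes $v$, and $sv^{\rm out}$ otherwise;
- for $t\in T$ and $v\ne a$, the edge $tv^{\rm out}$ if $t$ closes $v$, and $tv^{\rm in}$ otherwise.

Fix a scenario $(s,t)$. The clique supplies $|Z|-1$ paths. Each inner node $v$ supplies one more. This path is $s,v^{\rm out},v^{\rm in},t$ if $v$ is open, $s,v^{\rm in},t$ if $s$ closes $v$, and $s,v^{\rm out},t$ if $t$ closes $v$. In total we have $k-1$ disjoint paths.

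Suppose $F$ serves $(s,t)$ by a path $a=v_0,v_1,\dots,v_p=b$. Replace the $p-1$ paths of its inner nodes by the $p$ paths $s,v_j^{\rm out},v_{j+1}^{\rm in},t$ for $0\le j<p$. This gives $k$ disjoint paths.

Suppose instead that $F$ does not serve $(s,t)$. Let $Q$ be the set of nodes reachable from $a$ by open paths that use free arcs and arcs of $F$. Then $b\notin Q$. Let $X$ contain $Z\setminus\{s,t\}$ and one vertex for each inner node $v$: the vertex $v^{\rm in}$ if $v\in Q$ or $s$ closes $v$, and $v^{\rm out}$ otherwise. Thus $|X|=k-2$. Put
$$A=\{s\}\cup\{v^{\rm out}:v\in Q\}\cup\{v^{\rm in}: t\text{ closes }v\}.$$
We check that $st$ is the only edge of the solution that goes from $A$ to a vertex outside $A\cup X$. No vertex of $A\setminus\{s\}$ is adjacent to $t$, so only neighbors outside $Z$ need to be considered.

- Every such neighbor of $s$ lies in $A\cup X$ by definition.
- Let $v\in Q$. The neighbor $v^{\rm in}$ of $v^{\rm out}$, if it exists, is in $X$. Any other neighbor is $w^{\rm in}$ for an available arc $(v,w)$. Here either $w\in Q$ or $w$ is closed, so $w^{\rm in}\in A\cup X$.
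- Let $t$ close $v$. The neighbor $v^{\rm out}$ of $v^{\rm in}$ is in $X$. Any other neighbor is $u^{\rm out}$ for an arc $(u,v)$. Since $u$ is not a switch, $u^{\rm out}\in A\cup X$.

Hence there are at most $|X|+1=k-1$ disjoint paths. $\square$

When $|S|=1$, the lemma produces a single-source instance.

### Routers and Induced Matchings.

Let $M$ be a power of two. The Beneš network [5] is an acyclic graph with $M$ inputs, $M$ outputs and $O(M\log M)$ arcs. For every permutation $\pi$, one can compute in polynomial time node-disjoint paths in it from each input $x$ to the output $\pi(x)$.

We subdivide every arc of this network by a switch and call the result a *router*. To *set* a router to a partial injection $\pi$, extend $\pi$ to a permutation and compute its paths. Leave open only the switches on the paths that start in the domain of $\pi$. An open path from input $x$ to output $x'$ then exists exactly when $x'=\pi(x)$. A *left router* has left switches and is set by $s$. A *right router* has right switches and is set by $t$.

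A matching in a graph is *induced* if no other edge joins two of its endpoints. The next lemma is proved in the appendix.

**Lemma 2.2** *Fix $\eta>0$. Given $R$, one can construct in time $\mathrm{poly}(R)$ a bipartite graph $\Gamma$ whose edges are partitioned into $R$ induced matchings with $R^2$ edges each. Each side of $\Gamma$ has $M=O(R^{2+\eta})$ vertices, where $M$ is a power of two.*

## 3. Polynomial Hardness for $k$-Vertex Connectivity

In this section we prove Theorem 1.

### 3.1 The Reduction

#### The Starting Point.

Let $\varphi$ be a 3SAT formula in which every clause has three distinct variables. Let $\ell$ be the number of variables plus the number of clauses. By repeating clauses, we may assume that $\ell$ exceeds any given constant.

We work in $\mathbb F_2^D$, with one coordinate for each occurrence of a variable in a clause, so $D\le3\ell$. Define sets $\Sigma_1,\dots,\Sigma_\ell\subseteq\mathbb F_2^D$, one for each variable and one for each clause.

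- The set of a variable contains $0$ and the indicator vector of its occurrences.
- The set of a clause contains its seven satisfying assignments, written in its three coordinates, with zeros elsewhere.

A *choice sequence* is a sequence $\xi_1,\dots,\xi_\ell$ with $\xi_i\in\Sigma_i$. Its *partial sums* are $u_i=\xi_1+\dots+\xi_i$, with $u_0=0$. We have $u_\ell=0$ exactly when the assignments chosen for the clauses agree with the values chosen for the variables. So $\varphi$ is satisfiable if and only if some choice sequence has $u_\ell=0$. We call $\varphi$ a Yes-Instance in this case, and a No-Instance otherwise.

Fix an integer constant $r\ge8$, and let
$$g=\ell^{\,r},\qquad \lambda=2^{r+3},\qquad m=70\,\ell\lambda^2g^2 .$$
Constants in asymptotic notation may depend on $r$.

Let $\mathbb F$ be a field of characteristic two with $R$ elements. We use $\mathbb F_2$-linear maps $h_\alpha:\mathbb F_2^D\to\mathbb F$, indexed by *seeds* $\alpha\in\mathbb F$. For $U\subseteq\mathbb F_2^D$, the *buckets* of $U$ under $\alpha$ are the sets $U\cap h_\alpha^{-1}(y)$. Let $\mathrm{top}_\alpha(U)$ be the total size of the $g$ largest buckets. The family of maps is *spreading* if, for a uniformly random seed $\alpha$:

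**H1.** $\mathbb E[\mathrm{top}_\alpha(U)]\le\lambda g$ for every $U$ with $|U|\le m$.

**H2.** $\Pr[h_\alpha(u)=0]\le(10m)^{-1/2}$ for every $u\ne0$.

**Lemma 3.1** *For all sufficiently large $\ell$:*

*(a) A spreading family with $R=\Theta(\ell^{3r+4})$ can be constructed in deterministic polynomial time.*

*(b) A family with $R=\Theta(\ell^{2r+7})$ that is spreading with probability at least $9/10$ can be sampled in polynomial time.*

We defer the proof to Section 3.2, and carry out the reduction with either family.

#### Construction.

Let $S$ and $T$ be two copies of $\mathbb F^2$. We write $s=(\alpha,\rho)$ and $t=(\beta,\sigma)$, where $\alpha,\beta$ are seeds and $\rho,\sigma$ are *masks*.

Take $\Gamma$ and $M$ from Lemma 2.2 with $\eta=1/(10r)$, and direct the edges of $\Gamma$ from left to right. Index the matchings by seeds, and name the arcs of matching $\alpha$ by $e(\alpha,y,z)$ for $y,z\in\mathbb F$.

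The network is a series of blocks. Each block has an input layer and an output layer of $M$ nodes, and its output layer is the input layer of the next block. We name $R^2$ of the $M$ positions by the pairs $(y,z)\in\mathbb F^2$ and call them *states*. For each $i=1,\dots,\ell$ there are three consecutive blocks.

The **choice block** has one branch for each $\xi\in\Sigma_i$. The branch consists of a left router set to $(y,z)\mapsto(y+h_\alpha(\xi),z)$, followed by a right router set to $(y,z)\mapsto(y,z+h_\beta(\xi))$. Free arcs lead from each input of the block to the same position at the start of every branch. Free arcs also lead from each position at the end of a branch to the same output of the block.

The **first lookup block** consists of five parts in series:

1. a right router set to $(y,z)\mapsto(y,z+\sigma)$;
2. a left router that sends $(y,z)$ to the tail of $e(\alpha,y,z)$;
3. a new copy of $\Gamma$, whose arcs are unit arcs, denoted $e_i(\cdot,\cdot,\cdot)$;
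4. a left router that sends the head of $e(\alpha,y,z)$ to $(y,z)$;
5. a right router set to the inverse of the map in part 1.

The **second lookup block** consists of:

1. a left router set to $(y,z)\mapsto(z,y+\rho)$;
2. a right router that sends $(y,z)$ to the tail of $e(\beta,y,z)$;
3. a new copy of $\Gamma$, whose arcs are unit arcs, denoted $e'_i(\cdot,\cdot,\cdot)$;
4. a right router that sends the head of $e(\beta,y,z)$ to $(y,z)$;
5. a left router set to the inverse of the map in part 1.

Finally, add an arc from $a$ to the state $(0,0)$ of the first layer, and an arc from the state $(0,0)$ of the last layer to $b$. All arcs outside the copies of $\Gamma$ are free. The setting of every left router depends only on $s$, and that of every right router only on $t$. So this is a switched network.

**Claim 1** *A set $F$ serves the scenario $((\alpha,\rho),(\beta,\sigma))$ if and only if there is a choice sequence with $h_\alpha(u_\ell)=h_\beta(u_\ell)=0$ such that, for every $i$, the set $F$ contains*
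$$e_i\big(\alpha,\;h_\alpha(u_i),\;h_\beta(u_i)+\sigma\big)\quad\text{and}\quad e'_i\big(\beta,\;h_\beta(u_i),\;h_\alpha(u_i)+\rho\big).\tag{1}$$

**Proof.** Consider an open path that enters a first lookup block in state $(y,z)$. It reaches the tail of $e_i(\alpha,y,z+\sigma)$. To pass the router in part 4, it must leave the copy of $\Gamma$ at the head of an arc of matching $\alpha$. This matching is induced, so the path uses $e_i(\alpha,y,z+\sigma)$ itself. It then leaves the block in state $(y,z)$. In the same way, the second lookup block preserves the state and forces the use of $e'_i(\beta,z,y+\rho)$.

The only freedom of an open path is therefore the branch that it takes in each choice block. By linearity, its state after the $i$-th choice block is $(h_\alpha(u_i),h_\beta(u_i))$. It reaches $b$ exactly when its final state is $(0,0)$. $\square$

The network has $O(\ell M\log M)=O(\ell^2R^2)$ nodes. Lemma 2.1 turns it into an instance with $n=O(\ell^2R^2)$ vertices.

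#### Yes-Instance Analysis.

Fix a choice sequence with $u_\ell=0$. For all $i$ and all $\alpha,z\in\mathbb F$, buy $e_i(\alpha,h_\alpha(u_i),z)$ and $e'_i(\alpha,h_\alpha(u_i),z)$. By Claim 1, this serves every scenario. The cost is $2\ell R^2$. Note that this argument does not need the family to be spreading.

#### No-Instance Analysis.

**Lemma 3.2** *Suppose that $\varphi$ is a No-Instance and the family is spreading. Then every set $F$ of at most $gR^2/10$ unit arcs serves at most half of the scenarios.*

**Proof.** Call a seed $\alpha$ *heavy* if more than $gR$ arcs of $F$ have first index $\alpha$, counting over all $2\ell$ copies of $\Gamma$. At most a tenth of the seeds are heavy. Let $F'$ be obtained from $F$ by removing the arcs of heavy seeds. Define
$$\theta_i(\alpha,y)=\frac{|\{z: e_i(\alpha,y,z)\in F'\}|}{R},\qquad \mu_i(u)=\mathbb E_\alpha\big[\theta_i(\alpha,h_\alpha(u))\big].$$
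Define $\theta'_i$ and $\mu'_i$ in the same way from the arcs $e'_i$.

For every $\alpha$ we have $0\le\theta_i(\alpha,y)\le1$ and $\sum_y\theta_i(\alpha,y)\le g$. It follows that $\sum_{u\in U}\theta_i(\alpha,h_\alpha(u))\le\mathrm{top}_\alpha(U)$ for every $U$, and the same holds for $\theta'_i$. Property H1 now gives
$$\sum_{u\in U}\mu_i(u)\le\lambda g\quad\text{and}\quad\sum_{u\in U}\mu'_i(u)\le\lambda g\qquad\text{whenever }|U|\le m.\tag{2}$$

Next we build short lists of partial sums. Let $\tau=1/(10\ell\lambda g)$ and $L_0=\{0\}$. For $i=1,\dots,\ell$, let
$$U_i=\{u+\xi: u\in L_{i-1},\ \xi\in\Sigma_i\},\qquad L_i=\{u\in U_i:\mu_i(u)\ge\tau\}.$$
These sets depend on $F$, but not on the scenario. If $|L_{i-1}|\le m/7$, then $|U_i|\le m$, and (2) gives $|L_i|\le\lambda g/\tau=m/7$. By induction, $|U_i|\le m$ for all $i$.

Choose a scenario uniformly at random, so that $\alpha,\rho,\beta,\sigma$ are independent and uniform. For a fixed vector $u$, let $B(i,u)$ be the event that $F'$ contains both arcs in (1), with $u$ in place of $u_i$. Conditioned on $\alpha$ and $\beta$, the third indices $h_\beta(u)+\sigma$ and $h_\alpha(u)+\rho$ are independent and uniform. Hence
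$$\Pr[B(i,u)]=\mathbb E_{\alpha,\beta}\big[\theta_i(\alpha,h_\alpha(u))\,\theta'_i(\beta,h_\beta(u))\big]=\mu_i(u)\,\mu'_i(u).\tag{3}$$

Consider the following three events.

**E1.** One of $\alpha,\beta$ is heavy. This has probability at most $2/10$.

**E2.** The event $B(i,u)$ occurs for some $i$ and some $u\in U_i\setminus L_i$. By (3) and (2), this has probability at most
$$\sum_{i=1}^{\ell}\ \sum_{u\in U_i\setminus L_i}\mu_i(u)\mu'_i(u)\ \le\ \ell\,\tau\lambda g\ =\ \frac1{10}.$$

**E3.** Some $u\in L_\ell$ has $h_\alpha(u)=h_\beta(u)=0$. Every member of $L_\ell$ is the sum of a choice sequence, and is therefore nonzero. By H2, this event has probability at most $m\cdot\frac1{10m}=\frac1{10}$.

Suppose that $F$ serves the scenario and E1 does not occur. Take the choice sequence given by Claim 1. All its arcs (1) lie in $F'$. If $u_i\in L_i$ for every $i$, then E3 occurs. Otherwise, let $i$ be the first index with $u_i\notin L_i$. Then $u_i\in U_i\setminus L_i$, so E2 occurs. Thus $F$ serves the scenario with probability at most $4/10$. $\square$

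**Proof of Theorem 1.** The optimum is at most $2\ell R^2$ for a Yes-Instance. For a No-Instance with a spreading family, it exceeds $gR^2/10$. The ratio of these bounds is $\ell^{r-1}/20$. Given an approximation algorithm with a smaller ratio, accept $\varphi$ if the instance is feasible and the algorithm returns a solution of cost at most $gR^2/10$.

With the family of Lemma 3.1(a), this procedure decides 3SAT, and $n=O(\ell^{6r+10})$. For sufficiently large $r$ and $\ell$, we have $n^{1/6-\epsilon}<\ell^{r-1}/20$.

With the family of Lemma 3.1(b), we have $n=O(\ell^{4r+16})$, so $n^{1/4-\epsilon}<\ell^{r-1}/20$ for sufficiently large $r$ and $\ell$. The procedure always accepts a Yes-Instance, and it rejects a No-Instance with probability at least $9/10$. This gives $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$. $\square$

### 3.2 Spreading Families

We now prove Lemma 3.1. Recall that $m=\Theta(\ell^{2r+1})$ and $D\le3\ell$.

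**Proof of part (a).** Let $R$ be the least power of two that is at least $\ell^{3r+4}$. The field $\mathbb F$ can be constructed by exhaustive search in time $\mathrm{poly}(R)$. Put
$$h_\alpha(u)=\sum_{j=1}^{D}u(j)\,\alpha^{j-1},$$
where $u(j)$ is the $j$-th coordinate of $u$. For $u\ne0$, this is a nonzero polynomial in $\alpha$ of degree less than $D$. So $\Pr[h_\alpha(u)=0]\le D/R$, which gives H2.

A bucket of size $p$ satisfies $p\le1+\binom p2$. Therefore $\mathrm{top}_\alpha(U)$ is at most $g$ plus the number of pairs of $U$ that collide under $h_\alpha$. For $|U|\le m$, the expected number of such pairs is at most $m^2D/R=O(\ell^{r-1})$. This is at most $g$ for large $\ell$, and H1 follows. $\square$

**Proof of part (b).** Let $R$ be the least power of two that is at least $\ell^{2r+7}$. Since $r\ge8$, for large $\ell$ we have
$$m^r\le R^{r-2}\qquad\text{and}\qquad 12Dm(1+\ln m)\le R.\tag{4}$$
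Choose the maps $h_\alpha$ independently and uniformly among all $\mathbb F_2$-linear maps.

We use the following bound twice. Among $R$ independent events, each of probability at most $1/R$, the probability that at least $p$ occur is at most $1/p!\le2^{1-p}$.

First, a fixed $u\ne0$ is mapped to zero by each seed with probability $1/R$. By a union bound, except with probability $2^{D}2^{1-6D}$, every $u\neq0$ is mapped to zero by fewer than $6D$ seeds. This gives H2.

Second, say that $\alpha$ *collapses* $U$ if $h_\alpha$ is constant on some $r$ affinely independent members of $U$. For $|U|\le m$, this has probability at most $m^rR^{1-r}\le1/R$, independently for each seed. There are at most $2^{jD}$ sets of size $j$. So, except with probability $\sum_{j\ge1}2^{jD}2^{1-6jD}$,
$$\text{every $U$ with $|U|\le m$ is collapsed by at most $6D|U|$ seeds.}\tag{5}$$
Since $D\ge3$, the two failure probabilities sum to less than $1/10$.

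It remains to derive H1 from (5). Fix $U$ with $|U|\le m$, and let $N_K$ be the number of seeds under which $U$ has a bucket of size at least $K$. For $K>2^{r+2}$, form $U'\subseteq U$ by keeping each element independently with probability $2^{r+2}/K$. By Chebyshev's inequality, a bucket of size at least $K$ retains at least $2^r$ elements with probability at least $1/2$. Any $2^r$ distinct vectors over $\mathbb F_2$ include $r$ affinely independent ones. So the expected number of seeds that collapse $U'$ is at least $N_K/2$. By (5), it is also at most $6D\cdot2^{r+2}m/K$. Hence $N_K\le12\cdot2^{r+2}Dm/K$.

The sum over all seeds of the size of the largest bucket is therefore
$$\sum_{K=1}^{m}N_K\ \le\ 2^{r+2}R+12\cdot2^{r+2}Dm(1+\ln m)\ \le\ \lambda R,$$
where the last step uses (4). Since $\mathrm{top}_\alpha(U)$ is at most $g$ times the size of the largest bucket, H1 follows. $\square$

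## 4. Polynomial Hardness for Single-Source $k$-Vertex Connectivity

We now prove Theorem 2. To obtain a single source, we declare every switch to be a right switch and take $|S|=1$. Each member of $T$ then sets all the routers. Using one terminal per scenario would require $R^4$ terminals, and we give two ways to use fewer.

### A Deterministic Reduction.

Use the family of Lemma 3.1(a). We let each terminal check $R$ scenarios, one after another.

Rebuild the network with $M=R^3$, and let $\Gamma$ be a single perfect matching with arcs $e(\alpha,y,z)$ for $(\alpha,y,z)\in\mathbb F^3$. The states are now triples $(\alpha,y,z)$. Those with first coordinate $\alpha$ form *lane* $\alpha$.

The terminals are the triples $(\omega,\rho,\sigma)\in\mathbb F^3$. Such a terminal sets the routers so that, for every $\alpha$, lane $\alpha$ undergoes the maps of the scenario $((\alpha,\rho),(\alpha+\omega,\sigma))$. In particular, in a first lookup block, lane $\alpha$ is sent through the arcs of seed $\alpha$ and then returned to lane $\alpha$. In a second lookup block, it is sent through the arcs of seed $\alpha+\omega$ and then returned. Since $\alpha\mapsto\alpha+\omega$ is a bijection, every router is set to a permutation.

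List the seeds as $\alpha_1,\dots,\alpha_R$. Replace the arcs at $a$ and $b$ by the following free arcs:

- from $a$ to the state $(\alpha_1,0,0)$ of the first layer;
- for $j<R$, from the state $(\alpha_j,0,0)$ of the last layer to the state $(\alpha_{j+1},0,0)$ of the first layer;
- from the state $(\alpha_R,0,0)$ of the last layer to $b$.

The network now has cycles, which Lemma 2.1 allows. An open $a$–$b$ path must traverse every lane in turn, from $(0,0)$ to $(0,0)$. So a terminal is served exactly when the condition of Claim 1 holds for each of its $R$ scenarios. Every scenario belongs to some terminal, so the optimum is the same as in Section 3.

The instance has $n=O(\ell R^3\log R)=O(\ell^{9r+14})$ vertices, and the gap is $\ell^{r-1}/20$. Taking $r$ large gives NP-hardness within $n^{1/9-\epsilon}$.

### A Randomized Reduction.

Use the network of Section 3 with the family of Lemma 3.1(b). Let $T$ consist of
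$$q=\Big\lceil \tfrac{gR^2}{10}\log_2(2\ell R^3+1)\Big\rceil+4$$
scenarios, sampled independently and uniformly. A Yes-Instance still has optimum at most $2\ell R^2$.

Consider a No-Instance with a spreading family. There are $2\ell R^3$ unit arcs, so there are at most $2^{q-4}$ sets of at most $gR^2/10$ unit arcs. By Lemma 3.2, each of these sets serves all the sampled scenarios with probability at most $2^{-q}$. Including the choice of the family, the optimum therefore exceeds $gR^2/10$ with probability at least $1-\frac1{10}-\frac1{16}$.

Here $n=O(\ell^2R^2+q)=O(\ell^{5r+15})$. As in the proof of Theorem 1, an $n^{1/5-\epsilon}$-approximation would imply $\mathsf{NP}=\mathsf{ZPP}$. This completes the proof of Theorem 2. $\square$

## 5. Integrality Gap for $k$-Vertex Connectivity

We now prove Theorem 3, starting with the lower bound.

Let $M=2^d$ with $d\ge2$. Build a switched network from $2d$ blocks in series. Each block is a right router followed by a perfect matching of $M$ unit arcs. Join $a$ to all inputs of the first block, and all outputs of the last block to $b$, by free arcs. Take $|S|=1$ and $|T|=2dM$. Each terminal sets each router to an independent uniformly random permutation. Lemma 2.1 gives a single-source instance with $n=O(M\log^2M)$ and $k=\Theta(n)$.

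### Fractional Solution.

Put $x_e=1$ on the zero-cost edges and $x_e=1/M$ on the others. The cost is $2d$.

For a fixed terminal, there are $M$ open $a$–$b$ paths, and they partition the unit arcs. By Lemma 2.1, each of these paths, together with the zero-cost edges, satisfies the requirement of that terminal. The vector $x$ is the average of these $M$ integral solutions, so it satisfies all set-pair constraints of the terminal. Hence $x$ is feasible.

### Integral Solution.

Fix a set $F$ of at most $dM$ unit arcs, and let $p_j$ be the fraction of the $j$-th matching that it contains. The $p_j$ have average at most $1/2$, so $\prod_jp_j\le2^{-2d}=M^{-2}$.

For a given terminal, each of the $M$ open paths has all its unit arcs in $F$ with probability $\prod_jp_j$. So $F$ serves the terminal with probability at most $1/M$, independently for each terminal. There are at most $2^{2dM}$ choices of $F$, and $2^{2dM}M^{-2dM}<1$. Thus, for some choice of the permutations, every integral solution costs more than $dM$. The gap exceeds $M/2=\Omega(n/\log^2n)$.

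### The Upper Bound.

This is the standard independent rounding argument. Given a feasible $x$, buy each edge independently with probability $\min\{1,16nx_e\}$.

Consider a set pair $W$, and let $f$ be the number of edges of $\delta(W)$ that are bought with probability 1. If $f\ge\Delta(W)$, its constraint holds. Otherwise, the remaining edges of $\delta(W)$ have total value at least $\Delta(W)-f\ge1$. The expected number of them bought is then at least $16n(\Delta(W)-f)$. By the Chernoff bound, the constraint fails with probability at most $e^{-2n}$.

There are at most $3^n$ set pairs, so the result is feasible with probability at least $1/2$. Its expected cost conditioned on feasibility is at most $32n\sum_ec_ex_e$. $\square$

## APPENDIX

**Proof of Lemma 2.2.** Choose an integer constant $d\ge3$ with $4/(d-2)\le\eta$. Let $q$ be the least integer with $q^{d-2}\ge dR^2$, and write $[q]=\{1,\dots,q\}$. Each side of $\Gamma$ is a copy of $[2q]^d$, padded with isolated vertices to a power of two. Its size is $O(R^{2d/(d-2)})=O(R^{2+\eta})$.

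The inner product of two vectors of $[q]^d$ takes at most $dq^2$ values. So some $q^{d-2}/d\ge R$ vectors of $[q]^d$ have the same Euclidean norm. Let $\mathcal D$ consist of $R$ of them. For the same reason, each $v\in\mathcal D$ has a set $P_v\subseteq[q]^d$ of $R^2$ points on which $\langle\cdot,v\rangle$ is constant. The matching of $v$ joins each left vertex $p\in P_v$ to the right vertex $p+v$. Let $\Gamma$ be the union of these matchings. They are edge-disjoint, since an edge determines its vector $v$.

Suppose that an edge of $\Gamma$ joins $p\in P_v$ to $p'+v$, where $p'\in P_v$. Then $v'=p'+v-p$ belongs to $\mathcal D$, and
$$\langle v',v\rangle=\|v\|^2=\|v'\|^2 .$$
Hence $\|v'-v\|^2=0$, so $v'=v$ and $p'=p$. Every matching is therefore induced. All the choices above can be made by enumerating $[q]^d$, in time $\mathrm{poly}(R)$. $\square$
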